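\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eh}{\widehat e}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\newcommand{\one}{\mathbf{1}}

\title{Certifying Ignorance in Individual-Level Causal-Effect Estimates\\
without Similarity, Overlap, or Unconfoundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an interval for a conditional average treatment effect (CATE) can be
trusted if there is hidden confounding, overlap fails, and the individuals of
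interest do not resemble those in the study. Assuming a marginal sensitivity model
and a function class for the CATE alone, we turn any black-box bounds into intervals
that cover all but an $\alpha$ fraction of any list of individuals, in finite
samples. The intervals come from an ensemble whose size is bounded independently of
the class. With a consistent black box and a compact class they are asymptotically
no wider than the sharp bounds, even outside the support of the data. With an
accurate black box and a long enough list, a typical interval is widened by order
$\sqrt{\Gamma K/(\alpha\,n\,s(x)\,o(x))}$. Here $\Gamma$ measures confounding, $K$
complexity, $s$ similarity and $o$ overlap. We prove a lower bound that matches in
all six quantities. We also show that, under any positive amount of hidden
confounding, sharp bounds can be certified if and only if the class has finite
fat-shattering dimension.
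\end{abstract}

\section{Introduction}

Should this patient receive the drug? If the records cannot settle the question,
will our model say so? Will it still say so for a patient unlike anyone in the
records? A system that defers uncertain recommendations is only as safe as its
statement of uncertainty.

\citet{jesson} name three reasons why observational data may leave us ignorant about
a person. There is \textbf{insufficient similarity} when the study contains few
people like them. There is \textbf{insufficient overlap} when such people nearly all
received the same treatment. There is \textbf{insufficient context} when treatment
depended on something unrecorded. Their proposal is a single interval for the CATE
that reflects all three. It takes the sensitivity bounds of \citet{kmz} and widens
them by the spread of a deep ensemble. Their theorem gives consistency at points
where similarity and overlap hold. It leaves open whether such an interval can have
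guaranteed coverage where they fail, and how wide it must then be.

Later work has largely concerned context. \citet{dg} and \citet{dgk} found the sharp
bounds of the sensitivity model. The B-Learner \citep{blearner} estimates them at
quasi-oracle rates, and \citet{javurek} amortize their computation. The B-Learner
theory assumes propensities bounded away from 0 and 1. It gives mean-square error on
the study population for general learners and pointwise results for linear
smoothers, but not finite-sample coverage. Conformal sensitivity analysis
\citep{jin,yin} does give coverage. However, it needs bounds on likelihood ratios
between the study and target populations, and its intervals include outcome noise,
so they do not shrink to the CATE bounds. Some structural assumption is needed for
intervals to shrink \citep{barber,leebarber}; see also \citet{tao}.

We assume only the sensitivity model and that the CATE lies in a known class, such
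as the functions computed by a given network. Nothing is assumed about the
smoothness of baseline outcomes, the shape of the noise, or the quality of the
fitted outcome model. Our results are as follows.
\begin{itemize}
\item \emph{Coverage.} An ensemble of $O(\alpha^{-1}\log(m/\alpha))$ functions gives
finite-sample coverage on any list of $m$ individuals, with no condition on overlap
or covariate shift (Theorem~\ref{th:cover}).
\item \emph{Width.} The three sources of ignorance multiply. An individual's
effective sample size is
\[
n\times\text{similarity}\times\text{overlap}\,/\,\Gamma .
\]
The ensemble attains the corresponding width without estimating similarity, and no
method does better over classes of a given complexity (Theorems~\ref{th:width}
and~\ref{th:lower}). In the limit the intervals lie within the sharp bounds at every
$x$ (Theorem~\ref{th:sharp}).
\item \emph{Characterization.} Let $\Gamma>1$. If any method can certify sharp bounds
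for a class in the easiest design, then the class has finite fat-shattering
dimension, and our method applies to it in every design (Theorem~\ref{th:char}).
This fails for $\Gamma=1$.
\item \emph{Separation.} Methods that assess one individual at a time, including the
usual Bayesian ones, can need exponentially more data for the same guarantee
(Proposition~\ref{pr:blind}).
\end{itemize}

Several ingredients come from elsewhere. The closest is the Rejectron algorithm of
\citet{goldwasser}, which collects classifiers that agree on the training data and
disagree on the test points, and abstains where they disagree. \citet{kalai} treat
abstention in regression, and \citet{pagliardini} train ensembles to disagree. We
adapt this idea to produce graded intervals for a function that is never observed
and is only partially identified. We test candidate functions by betting
\citep{betting} on the scores of \citet{dgk}. As in \citet{leebarber}, a preliminary
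fit affects the width of the intervals but not their validity.

Section~\ref{sec:sources} states the assumptions, Section~\ref{sec:method} develops
the method, and Section~\ref{sec:limits} gives the lower bounds. Proofs are in the
appendices.

\section{Sources of Ignorance}\label{sec:sources}

A unit has covariates $X\in\mathcal X$, treatment $T\in\{0,1\}$ and potential
outcomes $Y^0,Y^1\in[0,1]$, of which we see $Y=Y^T$. A \emph{causal model} consists
of a law $P$ for $X$ and a law for $(T,Y^0,Y^1)$ given $X=x$, for every $x$. Its CATE
is $\tau(x)=\E[Y^1-Y^0\mid X=x]$. We observe $n$ independent draws
$Z_i=(X_i,T_i,Y_i)$. We are also given the covariates $x_1,\dots,x_m$ of the
\emph{targets}, the individuals who need a recommendation.

The nominal propensity is $e_t(x)=\Pr(T=t\mid X=x)$ and the complete propensity is
$e_t(x,y)=\Pr(T=t\mid X=x,Y^t=y)$. The analyst has a working propensity
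$\eh_1(x)=1-\eh_0(x)\in[0,1]$ and a sensitivity parameter $\Gamma\ge1$. We make two
assumptions.
\begin{enumerate}
\item \textbf{Bounded confounding} \citep{tan}. The odds of $e_t(x,y)$ are within a
factor $\Gamma$ of the odds of $\eh_t(x)$. That is, $e_t(x,y)=0$ if $\eh_t(x)=0$, and
otherwise
\[
\lo w_t(x):=1+\frac{1/\eh_t(x)-1}{\Gamma}\ \le\ \frac1{e_t(x,y)}\ \le\
1+\Gamma\Big(\frac1{\eh_t(x)}-1\Big)=:\hi w_t(x).
\]
\item \textbf{A class for the effect.} The CATE lies in a known class $\F$ of
functions $\mathcal X\to[-1,1]$.
\end{enumerate}
Assumption 1 counts any error in $\eh$ towards $\Gamma$. Section~\ref{sec:dr} treats
the version in which $\Gamma$ refers to the unknown nominal propensity. Throughout,
suprema over $\F$ and selections from it are taken to be measurable.

Each source of ignorance now has a numerical measure. Missing \textbf{context} is
measured by $\Gamma$. \textbf{Overlap} is $o(x)=\eh_0(x)\eh_1(x)$. When the targets
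are drawn from a law $Q$, \textbf{similarity} is $s(x)=(dP/dQ)(x)$, the density of
the part of $P$ that is absolutely continuous with respect to $Q$. Both $o$ and $s$
may vanish, and $s$ is unknown.

The \emph{complexity} of $\F$ is any $K\ge1$ such that, on every set of at most $n+m$
points, $\F$ has a sup-norm cover of radius $K/(n+m)$ with at most $e^K$ elements.
For a finite class we can take $K=\max\{1,\log|\F|\}$. For pseudo-dimension $d$ we
can take $K=O(d\log(n+m))$ \citep[Theorem 12.2]{ab}. A ReLU network with $W$ weights
and $L$ layers has $d=O(WL\log W)$ \citep{bhlm}.

\section{Proposed Method}\label{sec:method}

\subsection{Preliminaries}

\subsubsection{Ignorance due to Insufficient Context}

The law of $(T,Y)$ given $X=x$, together with Assumption 1, confines $\tau(x)$ to a
sharp interval $I(x)=[\lo\tau(x),\hi\tau(x)]$. We start from a \emph{pilot}, fitted by
any method on separate data and treated as fixed. It consists of a guess
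$[\ell(x),u(x)]\subseteq[-1,1]$ for $I(x)$ and guesses $q_t^\pm(x)\in[0,1]$ for outcome
quantiles. The mixture density network of \citet{jesson} can supply all of these.

Following \citet{dgk}, define
\begin{align*}
\psi_t^+&=q_t^++\one\{T=t\}\big[\hi w_t\,(Y-q_t^+)_+-\lo w_t\,(q_t^+-Y)_+\big],\\
\psi_t^-&=q_t^-+\one\{T=t\}\big[\lo w_t\,(Y-q_t^-)_+-\hi w_t\,(q_t^--Y)_+\big],
\end{align*}
with all functions evaluated at $X$. Where $\eh_t=0$, put $\psi_t^+=1$ and
$\psi_t^-=0$. The \emph{scores} and their conditional means are
\[
\varphi^+=\psi_1^+-\psi_0^-,\qquad \varphi^-=\psi_1^--\psi_0^+,\qquad
\mu^\pm(x)=\E[\varphi^\pm\mid X=x].
\]
Whatever the pilot, $\mu^-\le\tau\le\mu^+$, and the right quantiles give
$[\mu^-,\mu^+]=I$ (Lemma~\ref{lem:scores}). We call the pilot \emph{exact} if
$[\ell,u]=[\mu^-,\mu^+]=I$.

The scores are large where overlap is poor, so we weight them by
\[
\kappa(x)=o(x)/\Gamma .
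\]
Where $o(x)=0$ the scores already concede the worst case for the missing arm, and one
may use $\kappa(x)=1/4$ instead. The error of the pilot is
\[
\eta(x)=\max\{\mu^+(x)-u(x),\ \ell(x)-\mu^-(x),\ 0\},\qquad \Err=\E_P[\kappa\eta^2].
\]
The method does not need to know $\Err$. Lemma~\ref{lem:scores} shows that, with $B=5$,
\begin{equation}\label{eq:B}
\kappa|\varphi^\pm|\le B,\qquad
\kappa(x)\,\E[(\varphi^\pm)^2\mid X=x]\le B(1+\eta(x)).
\end{equation}

\subsubsection{Ignorance due to Insufficient Similarity and Overlap}

Even unlimited data reveal $I(x)$ only where $P$ has mass. The CATEs compatible with
the observed law and both assumptions are
\[
\F^*=\{f\in\F: f(x)\in I(x)\text{ for $P$-almost every }x\}.
\]
The sharp bounds that account for all three sources are therefore
\[
I^*(x)=\Big[\inf_{f\in\F^*}f(x),\ \sup_{f\in\F^*}f(x)\Big].
\]

One cannot obtain $I^*$ by extrapolating an outcome model and then applying the
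sensitivity bounds at $x$. Suppose that $P$ is uniform on $[0,1]$, that the observed
law does not depend on $x$ there, and that $I(x)=[-\omega,\omega]$. Let $\F$ consist of
affine functions on $[0,R]$, where $R\ge1$ and $(2R-1)\omega\le1$. An affine outcome
model fits perfectly, its posterior collapses, and it reports $[-\omega,\omega]$ at
$x=R$. But $\pm\omega(2x-1)\in\F^*$, so $I^*(R)$ is $2R-1$ times as wide. Extrapolation
amplifies confounding. For this reason our ensemble consists of candidate
\emph{effects}.

\subsection{Refuting Candidate Effects for a Fixed $\Gamma$}

For $f\in\F$, let $d_f^+=(f-u)_+$ and $d_f^-=(\ell-f)_+$. Their sum $d_f(x)$ is the
distance from $f(x)$ to the pilot interval. Wherever $f$ leaves that interval, we bet
against it, with payoff
\begin{equation}\label{eq:bet}
\beta_f(Z)=\frac{\kappa}{30B}\Big[d_f^+\big(u+\tfrac12d_f^+-\varphi^+\big)
+d_f^-\big(\varphi^--\ell+\tfrac12d_f^-\big)\Big].
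\end{equation}
By \eqref{eq:B}, $|\beta_f|\le1/12$. For $\delta\in(0,1)$, the candidates that survive
are
\[
\V=\Big\{f\in\F:\ \prod_{i=1}^n\big(1+\beta_f(Z_i)\big)\le1/\delta\Big\}.
\]
The threshold does not involve the complexity of $\F$.

\subsection{Computing the Interval Estimator}\label{sec:compute}

Reporting the range of $\V$ at $x$ would be valid but often useless, because a
flexible class contains survivors with a spike at any unseen point. We guard only
against survivors that would mislead us about many targets.

Fix $\alpha\in(0,1)$ and a slack $\varepsilon>0$, for example
$\varepsilon=1/\log(em)$. Put $\gamma=\alpha/4$. An ensemble $f_1,\dots,f_k$ defines
\begin{align}
r_k(x)^2&=\frac1m+\sum_{i=1}^k(1-\gamma)^{k-i}d_{f_i}(x)^2,\label{eq:r}\\
\C_k(x)&=\big[\ell(x)-r_k(x),\ u(x)+r_k(x)\big]\cap
\big[\min_if_i(x)-\varepsilon,\ \max_if_i(x)+\varepsilon\big].\nonumber
\end{align}
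Start with $k=0$ and $\C_0=\emptyset$, and repeat the following step.
\begin{quote}
If some $f\in\V$ has $f(x_j)\notin\C_k(x_j)$ for more than $\alpha m$ indices $j$, append
it to the ensemble. Otherwise stop, and return $\C=\C_k$ and $r=r_k$.
\end{quote}
Each step is one constrained training problem: find a function that survives the
data and escapes the current intervals. For networks this problem is not convex. Our
guarantees assume that the search succeeds whenever such a function exists.

\begin{theorem}[Coverage]\label{th:cover}
The algorithm stops with at most
$1+\frac3\alpha\big(\log(1+16m/\alpha)+2/\varepsilon\big)$ members. Under Assumptions 1
and 2, for every $n$ and every pilot, with probability at least $1-\delta$,
\begin{equation}\label{eq:cover}
\#\{j:\tau(x_j)\notin\C(x_j)\}\le\alpha m .
\end{equation}
This holds for every list of targets, even one chosen after seeing the data.
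\end{theorem}

Suppose we recommend a treatment only when $\C(x_j)$ lies on one side of zero, and
defer otherwise. Then with probability $1-\delta$ at most $\alpha m$ recommendations
have the wrong sign. To rank individuals by robustness, as \citet{jesson} do, run the
algorithm on a grid of values of $\Gamma$ and enlarge each interval to contain those
for smaller values. Coverage then holds simultaneously at all grid values for which
Assumption 1 is true, since it holds at the smallest of them.

\subsection{Tightness of Bounds}

Define the \emph{effective sample size} of an individual as
\[
N(x)=\min\{n\,s(x)\,\kappa(x),\ m\}.
\]

\begin{theorem}[Width]\label{th:width}
Suppose that Assumption 1 holds and that the targets are drawn independently from any
law $Q$, independently of the data. Then, for an absolute constant $C$,
\[
\E\Big[\frac1m\sum_{j=1}^mN(x_j)\,r(x_j)^2\Big]
\le\frac C\alpha\Big(K+\log\frac1\delta+n\,\Err\Big).
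\]
The bound remains true if $s$ is replaced by any nonnegative function satisfying
\begin{equation}\label{eq:s}
\E_Q[s\,\kappa\,d_f^2]\le\E_P[\kappa\,d_f^2]\qquad\text{for all }f\in\F.
\end{equation}
\end{theorem}

Suppose that $n\Err$ and $\log(1/\delta)$ are $O(K)$ and that $m\ge ns\kappa$. By
Markov's inequality, a random target satisfies
\begin{equation}\label{eq:law}
r(x)\lesssim\sqrt{\frac{\Gamma\,K}{\alpha\,n\,s(x)\,o(x)}}
\end{equation}
with probability $0.99$. Targets with no similarity do not spoil this bound for the
others. The pilot enters only through its actual error, so it may be far more complex
than $\F$.

Condition \eqref{eq:s} matters in high dimensions, where $P$ and $Q$ are often
mutually singular. If $\F$, $\ell$, $u$ and $\eh$ depend on $x$ only through some
representation, then the density ratio of that representation satisfies \eqref{eq:s}.
The algorithm is never told which notion of similarity applies.

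The next result also covers individuals for whom $N(x)=0$.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix $\delta$, $\eh$, $\Gamma$ and a causal model satisfying Assumptions 1 and 2. Let
$n\to\infty$, and suppose that
\begin{enumerate}
\item[i.] $\F$ is compact in the supremum norm;
\item[ii.] $\kappa=1/4$ where $o=0$, and $\varepsilon\to0$;
\item[iii.] the pilots satisfy $\Err\to0$ and $(\ell,u)\to(\lo\tau,\hi\tau)$ in $L^2(P)$.
\end{enumerate}
Then for every $\zeta>0$, with probability tending to one,
$\C(x)\subseteq I^*(x)+[-\zeta,\zeta]$ for all $x\in\mathcal X$ and all lists of targets.
\end{theorem}

Theorems \ref{th:cover}--\ref{th:sharp} are proved in Appendix~\ref{app:est}.

\subsection{Uncertainty about the Nominal Propensity}\label{sec:dr}

Now suppose that Assumption 1 holds with the unknown $e_t(x)$ in place of $\eh_t(x)$.
Define
\[
\rho_t^\pm(x)=q_t^\pm(x)+\E\big[\Gamma^{\pm1}(Y-q_t^\pm)_+-\Gamma^{\mp1}(q_t^\pm-Y)_+
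\mid X=x,T=t\big],
\]
and let the pilot include guesses $\widehat\rho_t^\pm\in[0,1]$. Compute $\psi_t^\pm$ from
$\eh$ as before and add $(\widehat\rho_t^\pm-q_t^\pm)(1-\one\{T=t\}/\eh_t)$. The resulting
scores are the B-Learner pseudo-outcomes \citep{blearner}. Define $\mu^\pm$, $\eta$ and
$\Err$ from them.

\begin{corollary}\label{cor:dr}
In this setting, suppose that Assumption 2 holds, $0<\eh_t<1$ and $e_t\le2\eh_t$. Run
the method with $B=34$, and let
\[
b=\sum_{t}|1-e_t/\eh_t|\,\max_\pm|\widehat\rho_t^\pm-\rho_t^\pm| .
\]
Then \eqref{eq:cover} fails with probability at most $\delta\exp(n\E_P[\kappa b^2])$,
and the bound of Theorem~\ref{th:width} holds.
\end{corollary}

Thus the product-rate condition $\E_P[\kappa b^2]\le K/n$ suffices. Replacing $\delta$
by $\delta e^{-K}$ then restores the confidence level and changes the width bound by a
constant factor. No lower bound on the propensities is needed.

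\section{Limits of Any Method}\label{sec:limits}

Our lower bounds ask much less of a method than Theorem~\ref{th:cover} delivers. The
method may be randomized, and it may know $P$, $Q$ and the true nominal propensity
$e=\eh$. The targets are drawn independently from $Q$, and $x$ denotes one of them
chosen uniformly at random. Given a pilot, call the method \emph{weakly valid} at
level $\alpha$ if $\Pr(\tau(x)\notin\C(x))\le\alpha$ in every causal model with this $P$
and $e$ that satisfies Assumptions 1 and 2. Our method, run with $\alpha/2$ in place of
both $\alpha$ and $\delta$, is weakly valid for every pilot.

\subsection{The Width Cannot Be Improved}

\begin{theorem}\label{th:lower}
Let $n,m\ge1$, $\Gamma\ge1$, $\alpha\le1/8$ and $K\ge\max\{14,2\log(1/\alpha)\}$. Take any
two covariate laws and any propensity with values in $(0,1)$. After appending
finitely many independent discrete covariates, which changes neither $s$ nor $o$,
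there is a class with $|\F|\le e^K$ and a causal model satisfying Assumptions 1 and 2
in which every weakly valid method has
\[
\Pr\left(\sup\C(x)\ \ge\ \hi\tau(x)+\frac1{32}
\min\Big\{1,\sqrt{\frac{\Gamma K}{\alpha\,n\,s(x)\,o(x)}}\Big\}\right)\ge\frac12 .
\]
This holds even if the pilot is exact for that model.
\end{theorem}

So \eqref{eq:law} is optimal over classes of complexity $K$, up to an absolute
constant, for every profile of similarity and overlap.

\subsection{Which Classes Allow Certification?}

Consider the easiest design, in which $Q=P$ and $e=\eh=1/2$. Call $\F$
\emph{certifiable} if for all $\alpha,\zeta\in(0,1)$ there are $n$, $m$ and a method with
two properties, both for every $P$. First, it is weakly valid at level $\alpha$ for
every pilot. Second, in every model satisfying Assumptions 1 and 2 for which the pilot
is exact, $\C(x)\subseteq I(x)+[-\zeta,\zeta]$ with probability at least $1-\zeta$.

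Recall that $\F$ \emph{$\theta$-shatters} a finite set if its points can be given
thresholds such that every pattern of ``at least $\theta$ above'' and ``at least
$\theta$ below'' is realized by some $f\in\F$. The fat-shattering dimension at scale
$\theta$ is the supremum of the sizes of such sets.

\begin{theorem}\label{th:char}
Let $\Gamma>1$, and let the functions in $\F$ take values in $[-1/2,1/2]$. The following
are equivalent.
\begin{enumerate}
\item[i.] $\F$ is certifiable.
\item[ii.] $\F$ has finite fat-shattering dimension at every scale.
\item[iii.] With $m=n$, the complexity can be taken to be $K=o(n)$.
\end{enumerate}
\end{theorem}

Condition iii is what makes Theorem~\ref{th:width} informative. So whenever any method
works with perfect similarity and overlap, ours gives coverage without either, and
with an exact pilot its padding vanishes wherever both are positive.

Hidden confounding is essential to this equivalence. Let $\Gamma=1$, and let $\F$ contain
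all measurable functions from $[0,1]$ to $\{0,\frac12\}$, so that ii fails. Round $u$ to
a function $f\in\F$. In the easiest design, the bounded variable
$(1-4f(X))\,(2(2T-1)Y-f(X))$ has mean $\frac12P(\tau\ne f)$. Report $\{f(x)\}$ if its
sample mean is at most $\alpha/8$, and $[0,\frac12]$ otherwise. By Chebyshev's
inequality this certifies $\F$.

\subsection{Individuals Cannot Be Assessed One at a Time}

A posterior credible interval at $x$, or the spread of an ordinary deep ensemble, does
not depend on who the other targets are. No choice of prior or inflation factor lets
such a method match both of Theorems \ref{th:cover} and~\ref{th:width}.
\citet{goldwasser} note the analogous need for test points in classification.

\begin{proposition}\label{pr:blind}
Let $P$ be uniform on $\{-1,1\}^D$, let $T$ be a fair coin, and let $Y^0=0$ and
$Y^1=\tau(X)$. Let $\F$ consist of $0$ and the single neurons $(v^\top x-D+1)_+$ for
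$v\in\{-1,1\}^D$. Fix a pilot that is exact for $\tau=0$. Suppose that $\C(x)$ does not
depend on the other targets, and that \eqref{eq:cover} holds with probability at least
$1-\delta$ for every $\tau\in\F$ and every fixed list. Then, when $\tau=0$,
\[
\Pr(1\in\C(x))\ge1-\delta-n2^{-D}\qquad\text{for every }x .
\]
\end{proposition}

Here $I(x)=\{0\}$, yet such a method needs of order $2^D$ observations to exclude the
largest possible effect. With $m=n$ targets from $P$, our method has
$\E\,r(x)^2=O(\Gamma(D+\log(1/\delta))/(\alpha n))$. The results of this section are
proved in Appendix~\ref{app:lower}.

\section{Conclusion}

A single interval can account for insufficient similarity, overlap and context with a
finite-sample guarantee. Ensemble disagreement is a sound way to build it, provided
that the members are candidate causal effects and are chosen to disagree on the people
who will receive the recommendations. The guarantee concerns the proportion of those
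people who are covered, and Proposition~\ref{pr:blind} shows what it would cost to
cover each one separately. We have not optimized constants or run experiments. The
main practical question is how well gradient methods solve the search in
Section~\ref{sec:compute}.

\appendix

\section{CATE Scores}

Parts (a) and (b) of the next lemma are due to \citet{dg} and \citet{dgk}. We include
the argument because we allow $\eh\ne e$ and $\eh_t=0$.

\begin{lemma}\label{lem:scores}
Suppose that Assumption 1 holds.
\begin{enumerate}
\item[(a)] For every pilot, $\mu^-\le\tau\le\mu^+$.
\item[(b)] The values of $\tau(x)$ compatible with the law of $(T,Y)$ given $X=x$ form an
interval $I(x)$, which equals $[\mu^-(x),\mu^+(x)]$ for suitable $q_t^\pm(x)$.
\item[(c)] The bounds \eqref{eq:B} hold with $B=5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $X=x$. If $\eh_t=0$, then $Y^t$ is unobserved and unrestricted, and its
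mean ranges over $[0,1]=[\psi_t^-,\psi_t^+]$. So in (a) and (b) we consider an arm with
$\eh_t>0$.

(a) Let $w(y)=1/e_t(x,y)$. For any $q$,
\begin{equation}\label{eq:ipw}
\E Y^t=q+\E[\one\{T=t\}\,w(Y)(Y-q)].
\end{equation}
Since $\lo w_t\le w\le\hi w_t$, this gives $\E\psi_t^-\le\E Y^t\le\E\psi_t^+$.

(b) Let $\nu_t(dy)=\Pr(T=t,Y\in dy)$. The true weight satisfies $\lo w_t\le w\le\hi w_t$
and $\int w\,d\nu_t=1$. Conversely, take any $w$ with these two properties. The measure
$(w-1)\nu_t$ is nonnegative and has mass $\Pr(T\ne t)$. On $T\neq t$, draw the missing
outcome $Y^t$ from its normalization. Then $Y^t$ has law $w\nu_t$ and complete
propensity $1/w$. This can be done separately for the two arms, and it leaves the
observed law unchanged.

The admissible weights form a convex set, so the possible values of $\E Y^t$ form an
interval. Since $\lo w_te_t\le1\le\hi w_te_t$, some admissible weight equals $\hi w_t$
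above a threshold $q\in[0,1]$ and $\lo w_t$ below it, with an intermediate value at $q$.
For this weight and $q_t^+=q$, the right side of \eqref{eq:ipw} equals $\E\psi_t^+$. The
lower end is symmetric.

(c) If $T=1$, then $\psi_1^+\in[1-\lo w_1,\hi w_1]$ and $\psi_0^-\in[0,1]$. If $T=0$, then
$\psi_1^+\in[0,1]$ and $\psi_0^-\in[1-\hi w_0,\lo w_0]$. In both cases
\begin{equation}\label{eq:range}
-\lo w_T\le\varphi^+\le\hi w_T .
\end{equation}
Now $\hi w_T\le\Gamma/\eh_T$, and $\hi w_T=1$ if $o=0$. Hence $\kappa|\varphi^+|\le1$. Also
$\E\lo w_T\le2$, because $\lo w_te_t\le1$. Therefore
\[
\kappa\,\E(\varphi^+)^2\le\E|\varphi^+|\le\mu^++2\,\E\lo w_T\le u+\eta+4\le5(1+\eta).
\]
The same argument applies to $-\varphi^-$.
\end{proof}

\section{CATE Interval Estimator}\label{app:est}

Write $c=1/(30B)$. At each $x$, at most one of $d_f^+$ and $d_f^-$ is nonzero. Also
$d_f\le2$ and $\kappa\le1/4$.

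\begin{proof}[Proof of Theorem~\ref{th:cover}]
For $k\ge1$ define
\[
\Phi_k=\frac1m\sum_{j=1}^m\Big[\log\big(m\,r_k(x_j)^2\big)
+\frac{\max_{i\le k}f_i(x_j)-\min_{i\le k}f_i(x_j)}{\varepsilon}\Big].
\]
Since $1/m\le r_k^2\le1/m+4/\gamma$, we have
$0\le\Phi_k\le\log(1+16m/\alpha)+2/\varepsilon$.

When $f$ is appended, $r_{k+1}^2\ge(1-\gamma)r_k^2+d_f^2$. So at every target the first
term changes by at least $\log(1-\gamma)$, and the second does not decrease. At a target
where $f\notin\C_k$ there are two possibilities. Either $d_f>r_k$, and then
$r_{k+1}^2\ge2(1-\gamma)r_k^2$, or the second term grows by more than $1$. More than
$\alpha m$ targets are of this kind, so
\[
\Phi_{k+1}-\Phi_k\ge\alpha\log2+\log(1-\gamma)\ge\alpha\log2-\alpha/3\ge\alpha/3 .
\]
This bounds the number of members.

By the stopping rule, \eqref{eq:cover} holds whenever $\tau\in\V$. That event does not
involve the targets. Let $b_0=\max\{\tau-\mu^+,\mu^--\tau,0\}$. Where $d_\tau^+>0$ we have
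$u+\frac12d_\tau^+=\tau-\frac12d_\tau$, and the other side is symmetric. Hence
\[
\E[\beta_\tau\mid X]\le c\kappa\,d_\tau\big(b_0-\tfrac12d_\tau\big)\le\tfrac12c\kappa\,b_0^2 .
\]
The factors $1+\beta_\tau(Z_i)$ are positive and independent. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr(\tau\notin\V)\le\delta\,(1+\E\beta_\tau)^n\le\delta\exp\big(n\E_P[\kappa b_0^2]\big).
\end{equation}
By Lemma~\ref{lem:scores}(a), $b_0=0$.
\end{proof}

The next lemma is an offset symmetrization bound in the style of \citet{lrs}.

\begin{lemma}\label{lem:offset}
Let $\mathcal G$ be a class of $[-1,1]$-valued functions that contains $0$. Suppose that
on any $n$ points it has a sup-norm cover of radius $K/n$ with at most $e^K+1$ elements,
where $K\ge1$. For independent, identically distributed $Z_1,\dots,Z_n$, let
\[
\Xi=\sup_{g\in\mathcal G}\Big[n\,\E(g-g^2)-\sum_{i=1}^ng(Z_i)\Big].
\]
Then $\Xi\ge0$ and $\E\,\Xi\le12K$.
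\end{lemma}

\begin{proof}
Taking $g=0$ shows that $\Xi\ge0$. With $h=g-g^2/2$, the bracket equals
\[
\sum_i\Big[\E h-h(Z_i)-\tfrac12\big(\E g^2+g(Z_i)^2\big)\Big].
\]
Replace the expectations by an independent copy of the sample, and exchange each pair
of observations according to an independent fair sign $\sigma_i$. This gives
\[
\E\,\Xi\le2\,\E\sup_g\sum_i\big[\sigma_ih(Z_i)-\tfrac12g(Z_i)^2\big].
\]
Condition on the sample. Each summand is $3$-Lipschitz in $g(Z_i)\in[-1,1]$, so passing
to the cover, clipped to $[-1,1]$, costs at most $3K$. For each element of the cover,
$h^2\le\frac94g^2$. With $\lambda=4/9$ we get
\[
\E_\sigma\exp\Big(\lambda\sum_i\big[\sigma_ih(Z_i)-\tfrac12g(Z_i)^2\big]\Big)
\le\exp\Big(\big(\tfrac98\lambda^2-\tfrac12\lambda\big)\sum_ig(Z_i)^2\Big)=1 .
\]
The expected maximum over the cover is thus at most $\frac94\log(e^K+1)\le3K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
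We use no property of the scores other than \eqref{eq:B}.

\emph{Step 1: survivors are close to the pilot under $P$.} Write $d=d_f$. The definition
of $\eta$ gives
\[
\E[\beta_f\mid X]\ge c\kappa\,d\,(d/2-\eta).
\]
The midpoints $u+d_f^+/2$ and $\ell-d_f^-/2$ lie in $[-1,1]$. So \eqref{eq:B} and $d\le2$
give
\[
\E[\beta_f^2\mid X]\le c^2\kappa d^2\big(2\kappa+2B(1+\eta)\big)
\le\tfrac52Bc^2\kappa\,(d^2+2d\eta)=\tfrac1{12}c\kappa\,(d^2+2d\eta).
\]
Let $g_f=\log(1+\beta_f)$. Since $|\beta_f|\le1/12$, we have $g_f\ge\beta_f-\beta_f^2$ and
$g_f^2\le2\beta_f^2$. Therefore
\[
\E[g_f-g_f^2\mid X]\ge c\kappa\big(\tfrac14d^2-\tfrac32d\eta\big)
\ge c\kappa\big(\tfrac18d^2-\tfrac92\eta^2\big).
\]
As a function of the value $f(X)$, the payoff $\beta_f$ is continuous, with derivative
$0$ or $c\kappa(f-\varphi^\pm)$. Hence $g_f$ is $1$-Lipschitz in $f(X)$, and
Lemma~\ref{lem:offset} applies to $\{g_f:f\in\F\}\cup\{0\}$. Every $f\in\V$ has
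$\sum_ig_f(Z_i)\le\log(1/\delta)$. Consequently, for all $f\in\V$,
\begin{equation}\label{eq:radius}
n\,\E_P[\kappa d_f^2]\le240B\Big(\log\frac1\delta+\Xi\Big)+36\,n\Err,
\qquad\text{where }\E\,\Xi\le12K.
\end{equation}

\emph{Step 2: transfer to the targets.} The function $Nd_f^2/(4m)$ takes values in
$[0,1]$ and is $1$-Lipschitz in $f(x)$. Apply Lemma~\ref{lem:offset} to the negatives of
these functions, together with $0$, on the $m$ targets. A number in $[0,1]$ is at least
its square, so there is a variable $\Xi'$ with $\E\,\Xi'\le12K$ such that, for all
$f\in\F$,
\begin{equation}\label{eq:transfer}
\frac1m\sum_jN(x_j)d_f(x_j)^2\le2\,\E_Q[Nd_f^2]+4\,\Xi'
\le2n\,\E_P[\kappa d_f^2]+4\,\Xi' .
\end{equation}
The last step uses \eqref{eq:s}, which the density ratio always satisfies.

\emph{Step 3: the ensemble.} All members lie in $\V$. The weights in \eqref{eq:r} sum to
at most $4/\alpha$, and $N\le m$. Combining \eqref{eq:radius} and \eqref{eq:transfer},
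\[
\E\Big[\frac1m\sum_jN(x_j)r(x_j)^2\Big]
\le1+\frac4\alpha\Big[480B\Big(\log\frac1\delta+12K\Big)+72\,n\Err+48K\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The bound \eqref{eq:radius} does not involve the targets, and it needs only covers of
radius $K/n$. By compactness we may take $K=o(n)$ there. Let
$\Psi(f)=\E_P[\kappa\,\mathrm{dist}(f(X),I(X))^2]$. Then
\[
\Psi(f)\le2\,\E_P[\kappa d_f^2]+\E_P\big[(u-\hi\tau)^2+(\ell-\lo\tau)^2\big],
\]
so $\sup_{f\in\V}\Psi(f)\to0$ in probability (with $\sup\emptyset=0$). The functional
$\Psi$ is continuous in the supremum norm. Since $\kappa>0$, it vanishes exactly on
$\F^*$. By compactness, it is bounded away from zero on the functions at distance at
least $\zeta/2$ from $\F^*$.

Hence, with probability tending to one, every survivor is uniformly within $\zeta/2$ of
an element of $\F^*$. The claim follows because $\C(x)$ lies within $\varepsilon$ of the
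interval spanned by the members at $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dr}]
Condition on $X=x$. Using $1-e_t-e_t(1/\eh_t-1)=1-e_t/\eh_t$, the modified $\psi_t^\pm$
has mean
\[
e_t\,\E[Y\mid T=t]+(1-e_t)\rho_t^\pm+(1-e_t/\eh_t)(\widehat\rho_t^\pm-\rho_t^\pm).
\]
The first two terms are the mean of the original score computed with the true $e_t$. By
the proof of Lemma~\ref{lem:scores}(a), they bound $\E Y^t$ from the appropriate side.
Thus $b_0\le b$.

It remains to check \eqref{eq:B}. The modification changes $\varphi^+$ by at most
$1/\eh_T$. By \eqref{eq:range} and $\lo w_T\le1/\eh_T$, the new score satisfies
$\kappa|\varphi^+|\le2$ and $\varphi^+\ge-2/\eh_T$. Since $\E[1/\eh_T]\le4$,
\[
\kappa\,\E(\varphi^+)^2\le2\,\E|\varphi^+|\le2(\mu^++16)\le34(1+\eta).
\]
The lower score is symmetric. Now \eqref{eq:markov} and the proof of
Theorem~\ref{th:width} apply with $B=34$.
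\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The models.} Write $z$ for the original covariate. Let
$J=\lfloor1/(8\alpha)\rfloor\ge1/(16\alpha)$. Choose $D$ so that $M=2^D-1$ lies in
$[e^{K/2},3e^{K/2}]$. Append independent uniform covariates $G\in\{1,\dots,J\}$ and
$\xi\in\{-1,1\}^D$. For nonempty $S\subseteq\{1,\dots,D\}$, let
$\chi_S(\xi)=\prod_{i\in S}\xi_i$. Define $a\ge0$ by
\[
a(z)^2=\min\Big\{1,\frac{JK}{4n\,s(z)\kappa(z)}\Big\},
\]
except that $a=0$ on a $Q$-null set carrying the singular part of $P$. Then
$\E_P[\kappa a^2]=\E_Q[s\kappa a^2]\le JK/(4n)$.

Let $t(z)$ be an arm with $e_t(z)\le1/2$. Outcomes are binary. If $t(z)=1$, set $Y^0=0$
and call $Y=1$ a success in arm 1. If $t(z)=0$, set $Y^1=1$ and call $Y=0$ a success in
arm 0. Suppose that the observed success probability in arm $t(z)$ is
$p'\le1/(\Gamma+1)$. Then $1-\Gamma p'\ge(1-p')/\Gamma$, so it is admissible to give
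successes the weight $\hi w_t$. Hence
\[
\hi\tau=\big(e_t+\Gamma(1-e_t)\big)\,p' ,
\]
and the coefficient of $p'$ is at least $(\Gamma+1)/2$.

In the null model, take $p'=p:=1/(2\Gamma+2)$. In model $(j,S)$, take
\[
p'=p\big(1+a(z)\one\{G=j\}\chi_S(\xi)\big).
\]
In every model choose the confounding so that $\tau=\hi\tau$, and let $\F$ be the set of
these CATEs. Then $|\F|\le1+JM\le1+\frac38e^K\le e^K$. Where $G=j$ and $\chi_S=1$, the CATE
of model $(j,S)$ exceeds the null upper bound $\hi\tau_0$ by at least $a/4$.

\emph{Likelihood ratios.} Let $Y'$ indicate a success. The likelihood ratio of one
observation in model $(j,S)$, relative to the null, is
\[
1+\one\{T=t(z),G=j\}\,a(z)\,\chi_S(\xi)\,\frac{Y'-p}{1-p}.
\]
Fix $j$. Under the null these perturbations have mean zero and are orthogonal for
distinct $S$. Since $e_{t(z)}\le2\Gamma\kappa$, each has second moment
\[
\frac{\E_P[e_{t(z)}a^2]}{J(2\Gamma+1)}\le\frac{\E_P[\kappa a^2]}{J}\le\frac K{4n}.
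\]
So the likelihood ratios $\Lambda_S$ of the whole sample satisfy
$\E_0\Lambda_S\Lambda_{S'}=1$ for $S\ne S'$, and $\E_0\Lambda_S^2\le e^{K/4}$.

\emph{Conclusion.} Let $x=(z,G,\xi)$ be the random target, and let $A$ be the event
$\sup\C(x)<\hi\tau_0(x)+a(z)/4$. In model $(j,S)$ the interval misses on
$A\cap\{G=j,\chi_S(\xi)=1\}$. Averaging weak validity over $S$ gives
\[
\E_0[\one_A\,W\mid G=j]\le2J\alpha\le\tfrac14,\qquad\text{where }
W=\frac1M\sum_S\Lambda_S\big(1+\chi_S(\xi)\big).
\]
The target is independent of the data. So the $M$ terms of $W$ are uncorrelated, with
mean $1$ and second moment at most $2e^{K/4}$. Thus
$\mathrm{Var}_0W\le2e^{-K/4}\le1/16$, and
\[
\Pr\nolimits_0(A\mid G=j)\le\tfrac14+\E_0|W-1|\le\tfrac12 .
\]
This holds for every $j$. Finally, $J\ge1/(16\alpha)$ gives
$a/4\ge\frac1{32}\min\{1,\sqrt{K/(\alpha ns\kappa)}\}$, $Q$-almost surely.
\end{proof}

The next lemma is obtained by the counting argument of \citet{abch}.

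\begin{lemma}\label{lem:cube}
Suppose that a bounded class $\F$ $\theta$-shatters arbitrarily large sets, and let
$0<h\le\theta$. For every $L$ there are $L$ points and two levels with $y_+-y_-\ge\theta$
such that, for every sign pattern $\sigma$ on the points, some $f_\sigma\in\F$ has
$|f_\sigma(x)-y_{\sigma(x)}|\le h/2$ at each of them.
\end{lemma}

\begin{proof}
Take a shattered set of $M$ points. Round its $2^M$ witnessing functions to the nearest
multiple of $h$. They then take at most $R$ values, where $R$ does not depend on $M$,
and any two differ by at least $\theta$ somewhere.

A \emph{cube} of a subfamily $H$ is a set of points, each with a pair of levels at
least $\theta$ apart, on which $H$ realizes every choice of levels. We claim that $H$ has
at least $2^t$ cubes if $|H|\ge(3MR^2)^t$. For $t=0$ there is the empty cube. For $t\ge1$,
form at least $|H|/3$ disjoint pairs from $H$. At least $|H|/(3MR^2)$ of the pairs are
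separated at the same point $x$ by the same two levels. This gives two subfamilies,
each constant at $x$ and each with at least $2^{t-1}$ cubes. These are cubes of $H$ that
do not use $x$, and every cube common to both extends by $x$ to a further cube of $H$.
The claim follows.

We may take $t=\lfloor M/\log_2(3MR^2)\rfloor$, so the number of cubes grows faster than
any polynomial in $M$. At most $(MR^2+1)^{LR^2}$ cubes have fewer than $LR^2$ points. For
large $M$, some cube therefore has at least $LR^2$ points, and $L$ of them share a pair
of levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
\emph{ii implies iii.} If a bounded class has finite fat-shattering dimension at every
scale, then for each fixed $\theta$ the logarithm of its sup-norm covering number at
radius $\theta$ is $O(\log^2n)$, uniformly over sets of $2n$ points \citep{abch}. So
$K=2\theta n$ is admissible for all large $n$.

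\emph{iii implies i.} Run our method with $m=n$ and with $\alpha/2$ in place of both
$\alpha$ and $\delta$. It is weakly valid by Theorem~\ref{th:cover}. With an exact pilot,
$\Err=0$ and $N=n/(4\Gamma)$. Theorem~\ref{th:width} then gives $\E\,r(x)^2\to0$, uniformly
over models.

\emph{i implies ii.} Suppose that $\F$ $\theta$-shatters arbitrarily large sets.
Necessarily $\theta\le1/2$. For $p\in[0,1]$, let $\nu_p$ be the law of $(T,Y)$ in which $T$
is a fair coin, $Y$ is binary, and
\[
\Pr(Y=1\mid T=1)=\Pr(Y=0\mid T=0)=p .
\]
This law is affine in $p$. By the proof of Lemma~\ref{lem:scores}(b), its sharp interval
$I_p$ has ends
\[
\hi\tau(p)=p-1+\min\{\Gamma p,\ 1-(1-p)/\Gamma\},\qquad\lo\tau(p)=-\hi\tau(1-p).
\]
The map $\hi\tau$ is an increasing bijection from $[0,1]$ to $[-1,1]$ with slope at most
$1+\Gamma$. Because $\Gamma>1$, the interval $I_p$ has positive length for $0<p<1$. By
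continuity, its length is at least some $\omega>0$ whenever $|\hi\tau(p)|\le3/4$. Set
\[
h=\min\{\omega/3,\ \theta/4\},\qquad\alpha=\frac h{4(1+\Gamma)},\qquad\zeta=\theta/5 .
\]

Consider any $n$, $m$ and any method that is weakly valid at level $\alpha$ for every $P$
and every pilot. Apply Lemma~\ref{lem:cube} with $L=4(n+1)^2$, and let $P=Q$ be uniform on
the $L$ points. Define $p_-<p_0<p_+$ by
\[
\hi\tau(p_-)=y_-+h,\qquad\hi\tau(p_0)=y_-+2h,\qquad\hi\tau(p_+)=y_++h .
\]
These three values lie in $[-3/4,3/4]$. Hence $I_{p_-}$ and $I_{p_0}$ both contain
$[y_--h,y_-+h]$, and $I_{p_+}$ contains $[y_+-h,y_++h]$. Moreover,
$\nu_{p_0}=(1-\pi)\nu_{p_-}+\pi\nu_{p_+}$ for some $\pi\in(0,1)$ with
$\pi\ge p_0-p_-\ge4\alpha$.

The null model has observed law $\nu_{p_0}$ at all $L$ points, and its CATE is the
function $f_\sigma$ for the all-minus pattern. Model $\sigma$ has observed law
$\nu_{p_{\sigma(x)}}$ at $x$ and CATE $f_\sigma$. By Lemma~\ref{lem:scores}(b), these models
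exist and satisfy both assumptions; off the $L$ points, use any unconfounded law with
the required CATE. Give the method a pilot that is exact for the null.

Draw the signs $\sigma(x)$ independently, with $\Pr(+)=\pi$. Let $U$ be the event that
$X_1,\dots,X_n$ and the random target $x$ are all distinct, so that $\Pr(U)\ge3/4$. Given
$U$, the data and the targets have the same law as under the null, and $\sigma(x)$ is
independent of them. Averaging weak validity over $\sigma$ gives
\[
\pi\,\Pr\nolimits_0\big(U,\ \sup\C(x)<y_+-h\big)\le\alpha .
\]
Under the null, therefore, $\sup\C(x)\ge y_+-h$ with probability at least $1/2$. But
\[
y_+-h-\hi\tau(p_0)\ge\theta-3h>\zeta ,
\]
and $\zeta<1/2$. So $\F$ is not certifiable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:blind}]
On the cube, the neuron indexed by $v$ equals $\one\{x=v\}$. Apply \eqref{eq:cover} to
this CATE and the list $(v,\dots,v)$. It gives $\Pr(1\in\C(v))\ge1-\delta$. The data from
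this model coincide with the data from $\tau=0$ unless some $X_i$ equals $v$, which has
probability at most $n2^{-D}$. Since $\C(v)$ does not depend on the rest of the list,
the claim follows.
\end{proof}

\end{document}
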